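# Memory Requirements for Minimizing the Expected Cost until Success from Every Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot travels on an undirected graph whose nodes succeed independently with known probabilities, at least one of them with certainty, and it pays for its travel until the first success. Muralidharan and Mostofi solve this problem with a Markov Decision Process that remembers every visited node. They also plan with successor graphs, which remember nothing. We ask how much the robot must remember if one plan is to be within a constant factor of optimal from *every* starting node. We count the internal states of a controller that may move between any two nodes at shortest-path cost. With $n$ non-terminal nodes, the worst-case answer for deterministic controllers is exactly $\lfloor\log_2 n\rfloor+1$. That many states give an absolute constant factor, and with one state fewer the factor is unbounded, even for fixed $n$. For randomized controllers the answer is exactly two. One bit of memory gives an absolute constant factor, while memoryless randomized controllers can lose $\Omega(\log n)$. Both planners are built in polynomial time. Their constants are large and are not optimized.

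## I. Introduction

Suppose that a rover must find a sample of water, and that its plan has to be uploaded before its landing site is known. Or suppose that a robot may lose its wireless link anywhere in a building, and must then look for a connected spot. In both cases a single path is not enough. The robot needs a rule that tells it where to go next, and the rule should work well wherever the search begins.

Muralidharan and Mostofi [1] formulate such searches as the Min-Exp-Cost-Path problem, and their paper contains two kinds of rules. The policy of their Markov Decision Process (MDP) is optimal from every start, but it carries the set of visited nodes, which takes $2^n$ values. Their game-theoretic planners output an *acyclic successor graph* (ASG), in which each node points to one successor. An ASG also gives a path from every node, and it needs no memory. The near-optimality guarantee of [1], however, concerns one designated start.

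This restriction cannot be dropped. Take two nodes at distance $1$, each failing with probability $\epsilon$, and a node of certain success at distance $\epsilon^{-2}$ from both. The optimal cost from either node is $1+\epsilon$. In any ASG one of the two points to the distant node, and pays $1/\epsilon$. So we ask: **how much memory must be added to a successor graph to make it nearly optimal from all of its nodes?**

The problem with a single start is well studied. Van Ee and Sitters [2] treat it as multi-target graph search and give a constant-factor approximation in general metrics. Lyu et al. [3] give exact and bounded-suboptimal search algorithms. Storing one such path per start yields a controller with $n$ states, and we know of no earlier sublinear bound. Finite-memory controllers have been studied for other routing objectives [4], [5]. Randomness is known to substitute for memory in games on graphs [6] and in online algorithms [7]. The closest result of that kind is due to Coppersmith et al. [8], whose random walks give a memoryless controller with a factor linear in the size of the graph (Remark 3).

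**Statement of contribution:** We determine the worst-case number of memory states exactly, for controllers that move on the shortest-path completion of the graph.

| Guarantee from every start | Deterministic | Randomized |
|---|---|---|
| Exactly optimal ($n\ge3$) | $n$ | $n$ |
| Within a large enough absolute constant | $\lfloor\log_2 n\rfloor+1$ | $2$ (for large $n$) |

Both constant-factor planners come from one structural result: a single binary hierarchy on the graph supports nearly optimal search from all starts at once. We do not improve the approximation factor for a single start.

Several of our tools are classical. The use of $k$-node trees for latency objectives goes back to [9], and our clustering merges in rounds, as Borůvka's algorithm does. The deterministic planner uses heavy paths [10], and its lower bound follows the recursion for the register (Strahler) number [11]. The randomized planner treats positions in a program as states, as in Glushkov's automaton [12].

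Section II defines controllers and settles exact optimality. Section III proves the lower bounds. Section IV builds the hierarchy, and Section V turns it into the two planners.

## II. Problem Formulation

### A. Controllers for the Min-Exp-Cost-Path Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph with positive edge costs, and let $d$ be its shortest-path metric. Node $v$ succeeds with probability $p_v$, independently of the others. The set $T=\{v:p_v=1\}$ of *terminals* is non-empty. Write $\mathcal V'=\mathcal V\setminus T$ and $n=|\mathcal V'|\ge1$. Statements about running time assume rational data.

For a set $W$ of nodes, let $F(W)=\prod_{v\in W}(1-p_v)$. A *path* is a sequence of nodes, possibly with repetitions. The expected cost until success of a path $\mathcal P=(v_1,\dots,v_k)$ that ends in $T$ is

$$
C(\mathcal P)=\sum_{i<k}F(\{v_1,\dots,v_i\})\,d(v_i,v_{i+1})=\int_0^\infty F(\mathcal P[s])\,ds, \tag{1}
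$$

where $\mathcal P[s]$ is the set of nodes reached within travel length $s$. We call $F(\{v_1,\dots,v_i\})$ the *weight* of the $i$th move.

Let $C_v^*$ be the minimum of (1) over paths from $v$. Expanding a move into a shortest path of $\mathcal G$ cannot increase (1), so $C_v^*$ is the optimum of [1]. Skipping a revisit cannot increase (1) either, so some optimal path has no repeated node.

**Definition 1 (Controller).** A controller with $m$ states has *configurations* $(v,a)\in\mathcal V'\times\{1,\dots,m\}$. To each configuration it assigns a probability distribution over configurations and terminals. It is *deterministic* if all these distributions are point masses. The *run* from $v$ is the resulting Markov chain, started at $(v,1)$ and stopped at a terminal. Every run must stop with probability one.

The robot follows the run until its first success. Let $C_v$ be the expectation of (1) over the run from $v$. The *ratio* of the controller is

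$$\max_{v\in\mathcal V'}\;C_v/C_v^*.$$

States can be renamed separately at each node. To specify a controller, it is therefore enough to place at most $m$ configurations at each node and to mark one of them as initial.

**Remark 1.** Moves take place on the complete graph $\mathcal G_{\rm comp}$ of [1], whose ASGs are exactly the deterministic controllers with one state. We count only what the robot carries from one waypoint to the next. We do not count the fixed transition table, the point-to-point navigation, or the generation of biased coin flips.

### B. Exact Optimality

If no loss is allowed, one cannot in general do better than remembering the start.

**Lemma 1.** *Every instance has a deterministic controller with $n$ states and ratio $1$. For each $n\ge3$ there is an instance on which every controller of ratio $1$, randomized or not, has at least $n$ states.*

*Proof.* The argument is given in Appendix A. ∎

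## III. Memory Complexity

One family of instances gives both of our main lower bounds. Fix an integer $H\ge1$ and $0<\epsilon\le1/2$, and put $d_j=\epsilon^{-2^j}$. Note that $d_{j+1}\ge2d_j$.

The instance $\mathcal I(H,\epsilon)$ has $n=2^H$ non-terminal nodes, each with $p_v=1-\epsilon$. They are the leaves of a complete binary tree. A *block of level $j$* is the set of $2^j$ leaves of a subtree of height $j$. Two nodes whose smallest common block has level $j+1$ are joined by an edge of cost $d_j$. A single terminal is joined to every node at cost $d_H$. These costs form an ultrametric, and a move leaves its block of level $j$ if and only if its length is at least $d_j$.

**Lemma 2.** *In $\mathcal I(H,\epsilon)$, we have $C_v^*\le2(H+1)$ for all $v$.*

*Proof.* Having visited its block of level $j<H$, the robot visits the sibling block in any order. This costs at most $d_j\epsilon^{2^j}(1+\epsilon+\epsilon^2+\cdots)\le2$. The last move, to the terminal, costs $1$. ∎

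### A. Deterministic Controllers

**Theorem 1.** *On $\mathcal I(H,\epsilon)$, every deterministic controller with $m\le H$ states has ratio at least*

$$\frac{\epsilon^{-\lceil n/(m2^m)\rceil}}{2(H+1)}.$$

*In particular, the best ratio tends to infinity as $\epsilon\to0$ with $n$ fixed.*

*Proof.* For a block $A$ and a start $v\in A$, count the nodes of $A$ that are still unvisited when the run from $v$ first leaves $A$. Let $b$ be the largest such count. If it is attained at level $j$, the leaving move alone costs at least $\epsilon^{2^j-b}d_j=\epsilon^{-b}$. By Lemma 2, it suffices to prove $b\ge2^{H-m}/m$.

Let $\Gamma(A)$ be the set of configurations that runs started in $A$ occupy before they first leave $A$. Then $\Gamma(B)\subseteq\Gamma(A)$ whenever $B\subseteq A$. We prove the following claim for $i=0,\dots,m$.

*Every block $A$ of level $H-m+i$ has at least $2^{H-m}-ib$ nodes that each carry at least $i+1$ configurations of $\Gamma(A)$.*

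For $i=0$, take the initial configurations. Suppose that the claim holds for $i$, and let $A=B\cup B'$ be a block of the next level.

Since the controller is deterministic, each configuration on a run has a well-defined *depth*, the number of steps that remain until the terminal. Choose a configuration $c$ of least depth in $\Gamma(B)\cup\Gamma(B')$. By symmetry assume $c\in\Gamma(B)$, so that the run from some $v\in B$ occupies $c$ before it leaves $B$.

Every configuration that this run occupies in $B'$ comes after $c$. It has smaller depth, and hence lies outside $\Gamma(B')$. The run visits all but at most $b$ nodes of $B'$ before it leaves $A$. Thus all but at most $b$ nodes of $B'$ carry a configuration of $\Gamma(A)\setminus\Gamma(B')$. The claim for $B'$ now gives the claim for $A$.

No node carries $m+1$ configurations. The case $i=m$ therefore gives $2^{H-m}-mb\le0$. ∎

**Remark 2.** Probabilities near one are needed only for the sharp threshold. With $p_v=1/2$ on all of $\mathcal V'$, Theorem 1 shows that a constant ratio still requires $\log_2n-O(\log\log n)$ states. On that instance, every ASG has a start with ratio at least $2^{n/2}/(2\log_2n+2)$.

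### B. Memoryless Randomized Controllers

Depth is not defined for a random run. We use the inspection paradox of renewal theory in its place.

**Theorem 2.** *On $\mathcal I(H,\epsilon)$, every randomized controller with one state has ratio at least $(\log_2n+1)/16$.*

*Proof.* The controller is a finite absorbing Markov chain on the nodes, so all the expectations below are finite. Let $g(u)$ be the expected length of a move from $u$.

A *$j$-sojourn* is a maximal stretch of a run inside one block of level $j$. Let $\tau_j(v)$ be the expected length of the moves made from the first $j$-sojourn of the run from $v$, including the move that ends it. Equivalently, $\tau_j(v)$ is the expected sum of $g$ over that sojourn. These moves have weight at least $\epsilon^{2^j}=1/d_j$. Since $\sum_{j\ge i}1/d_j\le2/d_i$, we obtain

$$C_v\ge\frac12\sum_{j=0}^H\frac{\tau_j(v)}{d_j}. \tag{2}$$

Now fix any start, and let $X_1,X_2,\dots$ be its run. Let $\mu(v)$ be the expected number of visits to $v$. The expected total length is $\lambda=\sum_v\mu(v)g(v)$. Let $f_j$ be the expected number of $j$-sojourns, which is also the expected number of moves of length at least $d_j$. With $d_{-1}=0$,

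$$\lambda=\sum_{j=0}^Hf_j(d_j-d_{j-1})\ge\frac12\sum_{j=0}^Hf_jd_j. \tag{3}$$

Let $S$ range over the $j$-sojourns of this run. The Markov property and the Cauchy–Schwarz inequality give

$$
\sum_v\mu(v)g(v)\tau_j(v)
=\mathbb E\sum_S\ \sum_{\substack{a,b\in S\\a\le b}}g(X_a)g(X_b)
\ge\frac12\,\mathbb E\sum_S\Big(\sum_{a\in S}g(X_a)\Big)^2
\ge\frac{\lambda^2}{2f_j}.
$$

Average (2) over $v$ with probabilities $\mu(v)g(v)/\lambda$. Using Cauchy–Schwarz again, and then (3),

$$
\max_vC_v\ge\frac\lambda4\sum_{j=0}^H\frac1{f_jd_j}\ge\frac{\lambda(H+1)^2}{4\sum_jf_jd_j}\ge\frac{(H+1)^2}8 .
$$

Lemma 2 completes the proof. ∎

**Remark 3.** Randomization does make the ratio bounded in terms of the size of the graph. By [8], every $N$-point metric has a Markov chain whose expected round-trip length between any $u$ and $v$ is at most $2(N-1)d(u,v)$. Waiting for this chain to hit the nodes of an optimal path, one after another, shows that its ratio is at most $2(|\mathcal V|-1)$.

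## IV. A Common Hierarchy for All Starts

We first pack nodes into sets that each fail with probability at most $\theta=1/10$. We then arrange these sets in a binary tree.

### A. Units

Give node $v$ the *prize* $\pi_v=-\log_{10}(1-p_v)\in[0,\infty]$, so that $F(W)=10^{-\pi(W)}$. Call $v$ *large* if $\pi_v\ge1$, and *small* otherwise. Terminals are large.

We use the following result of Garg [13]. Given a graph with non-negative edge costs and an integer $k$, one can find in polynomial time a tree on $k$ nodes whose cost is at most twice the minimum.

**Lemma 3.** *One can compute in polynomial time disjoint sets of nodes, called units, and a closed tour of length $\ell(U)$ through each unit $U$, with the following properties.*

*(a) Each large node is a unit by itself, with $\ell=0$. Every other unit, called a group, consists of small nodes and has prize at least $3$.*

*(b) On any path of length at most $s$, the nodes that belong to no unit with $\ell(U)\le4s$ have total prize less than $4$.*

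*Proof.* Replace each small node $v$ by $\lfloor n\pi_v\rfloor$ coincident copies. A set with at least $3n$ copies has prize at least $3$, and a set of prize at least $4$ has at least $3n$ copies.

While at least $3n$ copies remain, apply Garg's algorithm to the metric on the remaining copies, with $k=3n$. The nodes underlying the resulting tree become a group, and all their copies are removed. Doubling and shortcutting the tree gives the tour. Its length is at most four times that of the cheapest tree on $3n$ remaining copies. This proves (a).

Suppose that the set $W$ in (b) has prize at least $4$. It consists of small nodes and has at least $3n$ copies, so some group meets it. When the first such group $U$ was formed, all copies of $W$ remained, and they lay on a path of length at most $s$. Hence $\ell(U)\le4s$, contrary to the definition of $W$. ∎

Choose a node $r(U)$ in each unit. For distinct units, put

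$$\delta(U,U')=\ell(U)+d(r(U),r(U'))+\ell(U').$$

With $\delta(U,U)=0$, this is a metric. We apply $F$ to a set of units by taking their union. Define

$$\mathcal B(U,s)=\{U':\delta(U,U')\le s\},\qquad I(U)=\int_0^\infty F(\mathcal B(U,s))\,ds.$$

For a start $v$, let $U_v$ be a unit that minimizes $d(v,r(U))+\ell(U)$, and let $\rho_v$ be the minimum. If $v$ is large, then $U_v=\{v\}$ and $\rho_v=0$.

**Lemma 4.** *With $c_0=7\cdot10^4$, every start satisfies $\rho_v\le c_0C_v^*$ and $I(U_v)\le c_0C_v^*$.*

*Proof.* Let $N(s)$ be the set of units with $d(v,r(U))+\ell(U)\le s$. Put $\Lambda=\int_0^\infty F(N(s))\,ds$, and let $\mathcal P$ be an optimal path from $v$.

A unit that meets $\mathcal P[s]$ and has $\ell(U)\le4s$ satisfies $d(v,r(U))\le3s$, so it lies in $N(7s)$. Lemma 3(b) gives $F(\mathcal P[s])\ge10^{-4}F(N(7s))$. By (1), $\Lambda\le c_0C_v^*$.

The set $N(s)$ is empty for $s<\rho_v$. Hence

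$$\Lambda=\rho_v+\int_{\rho_v}^\infty F(N(s))\,ds\ge\rho_v.$$

The triangle inequality gives $N(s)\subseteq\mathcal B(U_v,s+\rho_v)$. Splitting the integral $I(U_v)$ at $2\rho_v$, we get

$$I(U_v)\le2\theta\rho_v+\int_{\rho_v}^\infty F(N(s))\,ds\le\Lambda.\qquad∎$$

### B. The Cluster Tree

Consider a rooted binary tree whose leaves are the units. We identify each vertex with the set of units below it, and call this set a *cluster*. Let $|A|$ be the number of units in a cluster $A$, and let $h(A)$ be its $\delta$-diameter. If $\{U\}=A_0\subset A_1\subset\dots\subset A_k$ are the clusters that contain $U$, put

$$\Phi(U)=\sum_{i<k}F(A_i)\,h(A_{i+1}).$$

This quantity charges one diameter for each enlargement of the search, weighted by the probability that the enlargement is needed.

**Lemma 5.** *One can compute in polynomial time a single tree with $\Phi(U)\le84\,I(U)$ for all units $U$.*

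*Proof.* The case of one unit is trivial. Otherwise let $D_0$ be half the least distance between distinct units, and let $D_j=5^jD_0$. We maintain a partition of the units, beginning with singletons. At the start of round $j=0,1,\dots$, its parts have diameter at most $D_j$.

In round $j$, call two parts adjacent if they contain units within distance $D_j$ of each other. Take an inclusion-minimal set of adjacencies that covers all non-isolated parts. It forms disjoint stars, each with at least two parts. Merge each star by a sequence of pairwise merges, which become vertices of the tree. A merged star has diameter at most $5D_j=D_{j+1}$. Once $D_j$ exceeds the overall diameter, each round at least halves the number of parts. So one part remains after polynomially many rounds.

Fix $U$, and let $A^j$ be its part at the start of round $j$. Put

$$a_j=D_jF(A^j),\qquad b_j=D_jF(\mathcal B(U,D_j)).$$

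If $A^j$ is not isolated, it gains a unit, and $a_{j+1}\le5\theta a_j=a_j/2$. If it is isolated, it contains $\mathcal B(U,D_j)$, and $a_{j+1}\le5b_j$. In both cases $a_{j+1}\le a_j/2+5b_j$. Since $a_0=b_0$, summation gives $\sum a_j\le12\sum b_j$.

Integrating over the disjoint intervals $(D_j/5,D_j]$ shows that $\sum b_j\le\frac54I(U)$. Thus $\sum a_j\le15\,I(U)$.

Each pairwise merge multiplies $F$ by at most $\theta$. The merges of round $j$ therefore contribute at most $D_{j+1}F(A^j)/(1-\theta)=\frac{50}9a_j$ to $\Phi(U)$. Finally, $\frac{50}9\cdot15<84$. ∎

## V. Constant-Factor Path Planners

Both planners use the tree of Lemma 5, and both are made of *calls*. A call at a unit $U$ visits a prescribed non-empty subset of $U$ in tour order.

We overestimate costs in two ways. First, we let every call start and end at $r(U)$ and pay for the whole tour. Second, in computing weights we credit only the prescribed nodes of completed calls. Two bounds follow.

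- A first call at $U_v$, made from the start $v$, costs at most $\rho_v$.
- A call at $U'$ that follows a call at $U$ has length $d(r(U),r(U'))+\ell(U')$. This is at most $h(A)$ for every non-leaf cluster $A$ that contains both units, even if $U=U'$.

### A. Deterministic Planner

Give a non-terminal large node size $\sigma=1$, a group size $2$, and a terminal size $\infty$. The size of a cluster is the sum of the sizes of its units. Label the children of each non-leaf cluster $A$ as *heavy* $A^+$ and *light* $A^-$, so that $\sigma(A^+)\ge\sigma(A^-)$. List the units of $A$ by the recursion $W(A)=W(A^+)W(A^-)$, where a leaf lists itself.

A *top* is a cluster that is the root or a light child. Let $\operatorname{top}(A)$ be the smallest top that contains $A$. Then $W(A)$ is a prefix of $W(\operatorname{top}(A))$. The controller is defined by three rules.

1. Each top $Q$ has a *track* with its own configurations. The track calls at the units of $W(Q)$ in order, visiting all their nodes. It is cut off at its first terminal.
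2. If $Q$ contains no terminal, the end of its track leads to the beginning of the track of $\operatorname{top}(\operatorname{parent}(Q))$.
3. A run from $v$ enters at the beginning of the track of $\operatorname{top}(\{U_v\})$. For large $v$, this is its initial configuration. Each small $v$ has a separate initial configuration that leads there.

**Theorem 3.** *On every instance, this deterministic controller is computable in polynomial time, has at most $\lfloor\log_2n\rfloor+1$ states, and has ratio at most $8\cdot10^6$.*

*Proof.* The running time follows from Lemmas 3 and 5.

*Number of states.* A node in no unit has one configuration. Consider a non-terminal node in a unit $U$, and let $Q_1\subset Q_2\subset\cdots$ be the tops that contain $U$. Let $Q_s$ be the last of these whose track reaches the node. The node then has at most $s$ configurations on tracks. We claim that

$$2^{s-1}\sigma(U)\le n. \tag{4}$$

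This is clear for $s=1$. For $s\ge2$, let $A$ be the parent of $Q_{s-1}$. All of $A^+$ precedes $U$ on the track of $Q_s$, so $A^+$ contains no terminal. Since $\sigma(A^-)\le\sigma(A^+)$, neither does $A$, and thus $\sigma(A)\le n$. The size at least doubles from each of the light children $Q_1,\dots,Q_{s-1}$ to its parent. This proves (4).

A large node therefore has at most $\lfloor\log_2n\rfloor+1$ configurations. A node of a group has at most $\lfloor\log_2n\rfloor$ on tracks, plus its initial one.

*Cost.* Let $A_0\subset\dots\subset A_k$ be the clusters that contain $U_v$. The first call executes $W(A_0)$. Suppose that the run has just executed the prefix $W(A_i)$ of the track of $\operatorname{top}(A_i)$, without meeting a terminal. Put $h=h(A_{i+1})$.

If $A_i$ is heavy, the run continues through the units of its sibling. The successive calls have weights at most $F(A_i),\theta F(A_i),\theta^2F(A_i),\dots$, so they cost at most $\frac{10}9F(A_i)h$.

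If $A_i$ is light, the run changes track. It visits the heavy sibling, with the same cost bound. If that sibling has $r$ units and no terminal, the run then revisits $A_i$, which has at most $2r$ units. The revisit costs at most $2r\theta^rF(A_i)h\le\frac15F(A_i)h$.

In either case the run reaches a terminal or completes the prefix $W(A_{i+1})$, at a cost of at most $\frac43F(A_i)h$. The root contains a terminal, so the run stops. By Lemmas 4 and 5,

$$C_v\le\rho_v+\tfrac43\Phi(U_v)\le113\,c_0\,C_v^*\le8\cdot10^6\,C_v^*.\qquad∎$$

Combining this with Theorem 1 for $H=\lfloor\log_2n\rfloor$ gives the exact threshold.

**Corollary 1.** *Let $8\cdot10^6\le\alpha<\infty$. The least number of states with which deterministic controllers achieve ratio at most $\alpha$ on all instances with at most $n$ non-terminal nodes is $\lfloor\log_2n\rfloor+1$.*

The hard instances have a very wide range of distances. On workspaces with a narrower range, much less memory suffices.

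**Corollary 2.** *Suppose that the largest distance is at most $\Delta$ times the smallest positive distance, and let $K=1+\lceil\log_{10}\Delta\rceil$. Then a deterministic controller with $\lfloor\log_2K\rfloor+3$ states achieves ratio at most $8\cdot10^6+1$. For any fixed ratio, deterministic controllers need $(1-o(1))\log_2\log_2\Delta$ states in the worst case as $\Delta\to\infty$.*

*Proof.* Cut every track after its $K$th unit, and send the robot from there to a terminal. By then it has visited $K-1$ units that do not contain its start $v$. The new move costs at most

$$(1-p_v)\theta^{K-1}d_{\max}\le(1-p_v)d_{\min}\le C_v^*.$$

In the proof of (4), $A^+$ now has fewer than $K$ units. Hence $\sigma(A)\le4K$, and $4K$ can replace $n$ in the count of states.

For the lower bound at ratio $\alpha$, apply Theorem 1 with $1/\epsilon=4\alpha(H+1)$. More than $H$ states are needed, and the distance ratio of the instance is at most $(4\alpha(H+1))^{2^H}$. ∎

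### B. Randomized Planner with One Bit of Memory

The deterministic planner spends its states on knowing that a cluster has been searched completely. A randomized planner can instead repeat the cluster and leave at a random time. The danger is that the robot leaves several nested clusters too early, one after another. We control this by forcing it to visit both children of a cluster before it first leaves that cluster. Each step up the tree then reduces the weight by a factor of at least ten.

Define $t=0$ on leaves. For a cluster $A$ with children $L$ and $R$, define

$$t(A)=t(L)+t(R)+5h(A).$$

Order the children so that the left child $L$ and the right child $R$ satisfy $t(L)\le t(R)$. Since diameters are monotone,

$$t(A)\le5(|A|-1)\,h(A). \tag{5}$$

Set $q_B=0$ if $B$ is the root, and $q_B=1$ for any other leaf. For every remaining cluster $B$, with parent $A$, set

$$q_B=\frac{t(B)}{t(B)+h(A)}.$$

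Each unit has a *main part* and a *check part*. For a large node, both are the node itself. A group is split into a check part of prize in $[1,2)$ and a main part consisting of the rest. Every part then has $F\le\theta$. We define the following procedures.

1. $\mathrm{Pass}(B)$, for a leaf $B$: call at its main part.
2. $\mathrm{Pass}(A)$, for a cluster with children $L,R$: execute $\mathrm{Loop}(L)$, then $\mathrm{Loop}(R)$, and then call at the check part of the rightmost unit of $L$.
3. $\mathrm{Loop}(B)$: execute $\mathrm{Pass}(B)$ repeatedly, stopping after each execution with probability $q_B$.

Expand $\mathrm{Loop}(\text{root})$ into one program text with nested loops. Each occurrence of a non-terminal node in this text is a configuration. The coins are independent and there are no counters, so the distribution of the next position depends only on the present one.

A run from $v$ enters the text at the main call of $U_v$. For large $v$, this is its initial configuration. Each small $v$ has a separate initial configuration that leads there.

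**Theorem 4.** *On every instance, this randomized controller is computable in polynomial time, has at most two states, and has ratio at most $5\cdot10^9$.*

*Proof.* Each unit has one main call in the text. It has at most one check call, because a leaf is the rightmost leaf of at most one left child. So a large node has at most two configurations. A small node occurs at most once in the text, and also has its initial configuration.

Each transition probability is obtained from the coins along one branch of the tree, so the controller is computable in polynomial time.

Appendix B shows that every run stops with probability one, and that

$$C_v\le\rho_v+800\,\Phi(U_v). \tag{6}$$

Lemmas 4 and 5 now give a ratio of at most $67201\,c_0<5\cdot10^9$. ∎

By Theorem 2, one state does not allow a ratio independent of $n$. Two is therefore the exact number for randomized controllers.

**Remark 4.** The size of the constants comes mostly from grouping small nodes. If $p_v\ge0.9$ for all $v$, there are no groups. Then $\rho_v=0$, (1) gives $I(U_v)\le C_v^*$, and the factor $100$ in (7) below disappears. The ratios in Theorems 3 and 4 become $112$ and $672$.

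## VI. Conclusions and Future Work

We have determined how much memory must be added to the successor graphs of [1] to serve every start at once. In the worst case, exact optimality takes $n$ states. A constant factor takes exactly $\lfloor\log_2n\rfloor+1$ states without randomization, and exactly two with it.

Two quantitative questions remain. The first is how the number of states grows as the permitted ratio decreases from our constants toward $1$. The second is the worst-case ratio of memoryless randomized controllers, which we have placed between $\Omega(\log n)$ and $O(|\mathcal V|)$.

## Appendix

### A. Proof of Lemma 1

For the upper bound, take an optimal path without repeated nodes from each start, and give each path its own configurations.

For the lower bound, take a cycle of $n$ nodes with unit edges and $p_v=1/2$. Join one terminal to every node at cost $2^n$. Visiting the nodes in cyclic order and then moving to the terminal costs $\sum_{i=1}^{n-1}2^{-i}+1<2$. A path that omits a node costs at least $2$. A path that omits none pays at least $2^{-i}$ between its $i$th and $(i+1)$th new nodes. So, apart from moves of length zero, the two cyclic orders are the only optimal paths from a given start. The last two non-terminal nodes of such a path determine its start.

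Under a controller of ratio $1$, every run of positive probability is optimal. Fix one such run from each start. Suppose that the runs from $u$ and $v$ share a configuration, located at one of the first $n-1$ nodes on the path from $u$. Follow the run from $v$ up to that configuration, and the run from $u$ after it. The result has positive probability from $v$, so it is optimal. It ends with the same two non-terminal nodes as the run from $u$, and hence $v=u$.

Each of the $n$ runs thus has $n-1$ configurations, at its first $n-1$ nodes, that no other run uses. The last configuration of any run is different from all of these. There are more than $n(n-1)$ configurations in total, so $m\ge n$. ∎

### B. Proof of Inequality (6)

For the analysis we let the program continue past terminals. The added moves have weight zero.

A complete $\mathrm{Pass}(B)$ always visits the same set of nodes. This set consists of all nodes of $B$, except the check part of its rightmost unit if that unit is a group. Let $\tilde F(B)$ be the failure probability of this set. Then

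$$\tilde F(B)\le100\,F(B). \tag{7}$$

We first establish two properties of the procedures.

**Property 1.** *For a non-leaf cluster $B$, a $\mathrm{Pass}(B)$ entered from a unit of $B$ has expected length at most $t(B)$. For any cluster $B$ with parent $A$, $\mathrm{Loop}(B)$ without its first call has expected length at most $t(B)+h(A)$.*

*Proof.* We use induction from the leaves. The loop of a leaf is a single call. For a non-leaf $B$, the loop makes $1/q_B$ passes on average, and $t(B)/q_B=t(B)+h(A)$.

In $\mathrm{Pass}(A)$, the first calls of the two loops and the check call have total length at most $3h(A)$. The remainder has expected length at most $t(L)+t(R)+2h(A)$. The sum is $t(A)$. ∎

**Property 2.** *Let $R$ be the right child of $A$. Suppose that the run enters $\mathrm{Loop}(R)$ from a unit of $A$ with weight $z$, and has not yet called at any unit of $R$. Then this loop and the following check call have expected cost at most $2z\,h(A)$.*

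*Proof.* Put $h=h(A)$, and number the units of $R$ from left to right as $U_1,\dots,U_r$. Let $c_j$ be the first call at $U_j$, which is a main call. Let $c_{r+1}$ be the check call that follows the loop.

Fix $1\le j\le r$. From $c_1$ until just before $c_{j+1}$, the run executes $\mathrm{Loop}(B_1),\dots,\mathrm{Loop}(B_s)$ for clusters that partition $\{U_1,\dots,U_j\}$. If $j<r$, these are the left siblings along the branch from $R$ down to $U_{j+1}$. If $j=r$, the only cluster is $R$.

By Property 1 and (5), the calls after $c_1$, up to and including $c_{j+1}$, have expected length at most

$$\sum_{l=1}^s\big(t(B_l)+2h\big)\le5jh.$$

Those that come after $c_j$ have weight at most $z\theta^j$. Summing over $j$ and adding the cost of $c_1$, we obtain

$$zh\Big(1+5\sum_{j\ge1}j\theta^j\Big)=zh\Big(1+\frac{50}{81}\Big)\le2zh.\qquad∎$$

*Proof of (6).* Let $A_0\subset\dots\subset A_k$ be the clusters that contain $U_v$. Let $e_i$ be the first time that the run reaches the end of the text of $\mathrm{Pass}(A_i)$. This first pass may be incomplete, because the run can enter it in the middle. Let $Z_i$ be the weight at time $e_i$.

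Up to $e_i$, all calls belong to the text of $\mathrm{Pass}(A_i)$. Hence $Z_i\ge\tilde F(A_i)$, and no call has been made in the sibling of $A_i$. The coins used from $e_i$ onward are independent of $Z_i$. Define

$$x_i=t(A_i)\,\mathbb EZ_i,\qquad y_i=\tilde F(A_i)\,h(A_{i+1}),\qquad M_i=x_i+y_i,$$

where $y_i$ and $M_i$ are defined for $i<k$. We claim that

$$\text{the expected cost from $e_i$ to $e_{i+1}$ is at most }4M_i,\qquad x_{i+1}\le M_i/2. \tag{8}$$

Write $B=A_i$, $A=A_{i+1}$ and $h=h(A)$.

*Finishing the loop of $B$.* Suppose that $B$ is not a leaf. By Property 1, the first repetition has expected cost at most $x_i$. All later repetitions have weight $\tilde F(B)$ and total expected length at most $t(B)+h$. They cost at most $\tilde F(B)(t(B)+h)\le M_i$. So the loop is finished at an expected cost of at most $2M_i$.

The expected weight on leaving the loop is $Y=q_B\,\mathbb EZ_i+(1-q_B)\tilde F(B)$. By the choice of $q_B$,

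$$Y\,(t(B)+h)=M_i. \tag{9}$$

If $B$ is a leaf, there is no repetition, $Y=\tilde F(B)$ and $t(B)=0$. So (9) holds in this case too.

*Case 1: $B$ is the right child.* Only the check call remains, at an expected cost of at most $Yh\le M_i$. It is the first call in the sibling of $B$, so $\mathbb EZ_{i+1}\le\theta Y$. The ordering of the children gives $t(A)\le2t(B)+5h\le5(t(B)+h)$. By (9),

$$x_{i+1}\le5\theta M_i=M_i/2.$$

*Case 2: $B$ is the left child.* Let its sibling $R$ have $r$ units. By Property 2, the rest of the pass has expected cost at most $2Yh\le2M_i$. It visits $r$ new main parts, so $\mathbb EZ_{i+1}\le\theta^rY$. By the ordering of the children and (5), $t(A)\le2t(R)+5h\le(10r-5)h$. Therefore

$$x_{i+1}\le(10r-5)\,\theta^r\,Yh\le M_i/2.$$

This proves (8).

Every loop below the root ends with probability one, so $e_k$ is almost surely finite. The run then makes a complete pass of the root. This pass reaches a terminal, and its expected cost is at most $x_k$.

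Put $M=\sum_{i<k}M_i$. Since $x_0=0$, (8) gives

$$M+x_k=\sum_{i=1}^kx_i+\sum_{i<k}y_i\le\frac M2+\sum_{i<k}y_i,$$

and hence $M+2x_k\le2\sum_{i<k}y_i$. Adding the first call and using (7),

$$C_v\le\rho_v+4M+x_k\le\rho_v+8\sum_{i<k}y_i\le\rho_v+800\,\Phi(U_v).\qquad∎$$
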